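# Dominating interpolated group cuts with two or three slopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interpolation procedure of Gomory and Johnson turns a facet of the master cyclic group polyhedron $P(n,r)$ into a cutting plane for a row with right-hand side $b$. Dash and Günlük (2006) showed that, for two special families of facets and suitable $b$, this cut is dominated by a two-slope inequality based on mixed-integer rounding (MIR). We treat all non-trivial facets. When $nb\notin Z$, we give an explicit minimal function with at most three slopes that dominates the interpolated cut. It has two slopes, and is therefore extreme, if $b$ lies on a steepest segment of the interpolant, for example if $r/n$ is a grid point adjacent to $b$. We also determine exactly when a dominating two-slope function exists if infinitely many pieces are allowed. Examples show that in general "three" cannot be replaced by "two", nor "minimal" by "extreme".

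## 1 Introduction

For integers $n>r>0$, the master cyclic group polyhedron of Gomory [8] is

$$P(n,r)=conv\Big\{w\in Z_+^{n-1}:\ \sum_{i=1}^{n-1} i\,w_i\equiv r \pmod n\Big\}.$$

Gomory and Johnson [9] showed how its facets give cutting planes for an arbitrary row

$$Y=\Big\{x\in Z_+^{|J|},\ y\in Z:\ \sum_{j\in J}a_jx_j+y=b\Big\}.$$

Linear interpolation of the facet coefficients produces a sub-additive *template function* $h$. If $h(b)>0$, the *template inequality*

$$\sum_{j\in J}\frac{h(a_j)}{h(b)}\,x_j\ge 1$$

is valid for $Y$. Gomory, Johnson and Evans [10] proposed generating cuts in this way from small groups. In that setting $b$ is rarely a multiple of $1/n$, and it is natural to look for a simple cut that is stronger.

Dash and Günlük [6, Theorems 14–16] gave three results of this kind. Write $\hat b=b-\lfloor b\rfloor$. For an arbitrary non-trivial facet and $nb\notin Z$, they proved that the Gomory mixed-integer cut is better in a probabilistic sense. They obtained pointwise domination, by MIR based functions, for two families. The first consists of the $t$-scaled MIR facets with $t$ dividing $n$, when $nb\notin Z$. The second consists of the two-step MIR facets whose parameter $\Delta$ has $\lceil r/\Delta\rceil=2$, when $\Delta/n<\hat b<2r/n$ and $\hat b\ne r/n$. In both families $h$ already has two slopes.

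General template functions can have arbitrarily many slopes [1] and need not be extreme [7]. The closest later work concerns approximation and extension. Basu, Hildebrand and Molinaro [3] approximate continuous minimal functions with rational right-hand side uniformly by two-slope extreme functions. Köppe and Zhou [12] do so for rational piecewise linear functions while keeping the values on a finite group. Neither construction stays below the given function.

In this paper we prove pointwise domination under the hypotheses of the probabilistic result of [6]. Our main result, Theorem 7, is that for every non-trivial facet and every $b$ with $nb\notin Z$, an explicit piecewise linear minimal function with at most three slopes dominates $h/h(b)$. A tangent condition at $b$ reduces the number of slopes to two, which makes the function extreme. This condition holds for every facet if $r$ is obtained by rounding $n\hat b$ up or down.

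Theorem 8 then characterizes, for every $b$ with $h(b)>0$, when a two-slope minimal function lies below $h/h(b)$. Here infinitely many pieces are allowed. When $nb\notin Z$, this covers all scaled MIR facets, whether or not $t$ divides $n$. Our general functions need not be MIR based, and we show that this is unavoidable. For two-step MIR facets, with $\hat b$ on the last two segments of $h$, we also extend the MIR based conclusion of [6] to every value of $\lceil r/\Delta\rceil$.

The remainder of this section collects definitions and background. Section 2 gives two ways of making a sub-additive function minimal, and Section 3 proves the domination results. Section 4 shows that Theorem 7 cannot be improved to two slopes or to extreme functions.

### 1.1 Minimal and extreme functions

A function $\phi:R\to R_+$ of period 1 is *valid* for $b\notin Z$ if $\sum_j\phi(a_j)x_j\ge1$ holds on $Y$ for every choice of the coefficients $a_j$. It is *minimal* if no other valid function lies below it, and *extreme* if it is not the average of two distinct valid functions.

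**Definition 1** *(i) A function $\phi$* dominates *$\psi$ if $\phi\le\psi$ everywhere, with strict inequality on some interval.*

*(ii) A periodic function is* piecewise linear *if it is continuous and has finitely many linear pieces per period.*

*(iii) A* two-slope function *is a Lipschitz function whose derivative takes just two values outside a null set.*

We use the following standard facts; see also the survey [2].

**Theorem 2 (Gomory and Johnson [9])** *A function $\phi:R\to R_+$ of period 1 is minimal for $b$ if and only if $\phi(0)=0$, $\phi$ is sub-additive, and $\phi(v)+\phi(b-v)=1$ for all $v$. Extreme functions are minimal. If the average of two valid functions is minimal, then both are minimal.*

Given the *symmetry* condition $\phi(v)+\phi(b-v)=1$, sub-additivity is equivalent to

$$\phi(x)+\phi(y)+\phi(z)\ge 1\quad\text{whenever } x+y+z=b. \tag{1}$$

For piecewise linear functions, part (ii) of the next lemma is the two-slope theorem of [9]. We include a proof because we need it for Lipschitz functions.

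**Lemma 3** *Let $\phi$ be a Lipschitz minimal function.*

*(i) If $\phi=(\phi_1+\phi_2)/2$ with $\phi_1,\phi_2$ valid, then $\phi_1$ is Lipschitz, and $\phi_1'$ is almost everywhere (a.e.) constant on the set where $\phi'$ equals its essential supremum. The same holds for the essential infimum.*

*(ii) If $\phi$ is a two-slope function, then it is extreme.*

**Proof.** Each $\phi_i$ is minimal, so $\phi_i(v+z)-\phi_i(v)\le\phi_i(z)\le2\phi(z)$ for all $v,z$. Hence $\phi_i$ is Lipschitz.

For a Lipschitz sub-additive $\psi$ with $\psi(0)=0$, let $\lambda(\psi)$ be the essential supremum of $\psi'$. Then $\psi(z)/z\le\lambda(\psi)$ for $z>0$, while sub-additivity gives $\psi'(v)\le\liminf_{z\downarrow0}\psi(z)/z$. Thus $\lambda(\psi)=\lim_{z\downarrow0}\psi(z)/z$, and $\lambda(\phi)$ is the average of $\lambda(\phi_1)$ and $\lambda(\phi_2)$. It follows that $\phi_1'=\lambda(\phi_1)$ a.e. on the set where $\phi'=\lambda(\phi)$. The infimum is treated in the same way.

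In case (ii), part (i) gives $\phi_1(v)=\kappa_1\phi(v)+\kappa_2v$ for some constants. Periodicity forces $\kappa_2=0$, and $\phi_1(b)=1$ forces $\kappa_1=1$. ∎

### 1.2 Template functions

Let $\sum_i\eta_iw_i\ge1$ be a non-trivial facet of $P(n,r)$, that is, one other than a non-negativity constraint. We call the multiples of $1/n$ *grid points*, and the closed intervals between consecutive grid points *cells*. The template function $h$ has period 1, is linear on each cell, and satisfies $h(0)=0$ and $h(i/n)=\eta_i$. It is minimal for $r/n$. Conversely, an extreme piecewise linear function for $r/n$ with breakpoints on the grid is the template function of a facet. Both facts go back to [9]; see [12, Section 1.4].

Put $s^+=nh(1/n)$ and $s^-=-nh(-1/n)$. By sub-additivity, all slopes of $h$ lie in $[s^-,s^+]$, and $-n\le s^-<0<s^+\le n$. A cell with slope $s^+$ or $s^-$ is called *steepest*. By symmetry, both cells containing $r/n$ are steepest.

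The zeros of $h$ form a proper closed subsemigroup of $R/Z$, and hence a finite subgroup. So they are the multiples of $1/m$ for some integer $m$, and $h$ has period $1/m$. Every zero is a grid point, since otherwise $h$ would vanish on a cell. Let $\mu$ be the smallest positive $\eta_i$. Then

$$\begin{aligned}&h(v)=\max\{s^+(v-u),\,s^-(v-u)\}&&\text{on a cell containing a zero }u,\\ &h(v)\ge\mu&&\text{on every other cell.}\end{aligned}\tag{2}$$

If $nb\notin Z$, neither $b$ nor $r/n-b$ is a zero, so $0<h(b)<1$. Whenever $0<h(b)<1$, any minimal $\phi\le h/h(b)$ dominates $h/h(b)$, because $\phi\le1<h/h(b)$ near $r/n$.

## 2 Making a sub-additive function minimal

Given slopes $\lambda^-<0<\lambda^+$ and a positive integer $m$, we define the sub-additive functions

$$\ell(z)=\max\{\lambda^+z,\lambda^-z\},\qquad D(v)=\min_{j\in Z}\ell(v-j/m).$$

When a template function is under discussion, $m$ is the integer from Section 1.2.

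A familiar way to obtain symmetry is to keep one half of a function and reflect it. This is done for dual-feasible functions [4] and in [3], and the level $1/2$ plays a similar role in [12]. The following version joins the two halves by a fine sawtooth. It never increases the function and introduces no slope other than $\lambda^\pm$.

**Lemma 4** *Let $H$ be continuous, sub-additive and of period 1, with $H(0)=0$ and $H(b)=c>0$. Suppose that $H\ge\min\{\epsilon,D\}$ for some $\epsilon>0$. Choose a multiple $M$ of $m$ so large that $\omega=[M(1/\lambda^+-1/\lambda^-)]^{-1}$ is at most $\min\{\epsilon,c/3\}$, and set*

$$\gamma(v)=\frac{c-\omega}{2}+\min_{j\in Z}\ \ell\Big(v-\frac b2+\frac{\omega}{2\lambda^+}-\frac jM\Big),$$

$$\psi(v)=\max\big\{c-H(b-v),\ \min\{\gamma(v),H(v)\}\big\}. \tag{3}$$

*Then $\psi\le H$, and $\psi/c$ is minimal for $b$. If $H$ is piecewise linear, then so is $\psi$, and each slope of $\psi$ is $\lambda^+$, $\lambda^-$ or a slope of $H$. If $H$ is a two-slope function with slopes $\lambda^\pm$, then so is $\psi$.*

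**Proof.** For any function $F$, write $F^*(v)=c-F(b-v)$. The sawtooth $\gamma$ oscillates between $(c-\omega)/2$ and $(c+\omega)/2$, and $b/2$ is the midpoint of a rising edge. Hence $\gamma^*=\gamma$ and $\gamma\ge c/3$. Since $\gamma$ has slopes $\lambda^\pm$ and period $1/m$,

$$\gamma(x+y)-\gamma(y)\le\min\{\omega,D(x)\}\le H(x). \tag{4}$$

Sub-additivity gives $H^*\le H$. Thus $\psi$ is the median of $H^*$, $\gamma$ and $H$, and $0\le\psi\le H$. In particular $\psi(0)=0$. The operation $*$ reverses order, fixes $\gamma$, and exchanges $H$ and $H^*$. Therefore $\psi^*=\psi$, which is the symmetry condition.

To check (1), let $x+y+z=b$. We have $\psi\ge H^*$ everywhere, and at each point either $\psi\ge H$ or $\psi\ge\gamma$. Up to permuting the three points, there are three cases.

*Case 1:* $\psi\ge H$ at $x$ and $y$. The sum of the three values is at least $H(x)+H(y)+c-H(x+y)\ge c$.

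*Case 2:* $\psi\ge H$ at $x$, and $\psi\ge\gamma$ at $y$ and $z$. The sum is at least $H(x)+\gamma(y)+c-\gamma(x+y)$, which is at least $c$ by (4).

*Case 3:* $\psi\ge\gamma$ at all three points. The sum is at least $c$ because $\gamma\ge c/3$.

Finally, the derivative of a median of Lipschitz functions agrees a.e. with the derivative of one of them, and $(H^*)'(v)=H'(b-v)$. This gives the statements about slopes. ∎

By (2), Lemma 4 applies directly to any template function with two slopes. For such $h$, and any $b$ with $h(b)>0$, it gives a piecewise linear extreme function below $h/h(b)$.

Our second construction does not control slopes. Its advantage is that it lowers the function at every point where validity allows.

**Lemma 5** *Let $F\ge0$ be sub-additive and of period 1, with $F(0)=0$ and $F(b)=c>0$. Define*

$$p(v)=\frac{c\,F(v)}{F(v)+F(b-v)}.$$

*Then $p/c$ is minimal for $b$. Moreover $p(v)\le F(v)$, with equality exactly when $F(v)=0$ or $F(v)+F(b-v)=c$.*

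**Proof.** The denominator is at least $c$, which gives the last statement. Symmetry and $p(0)=0$ are clear. If $x+y+z=b$, then $F(b-x)\le F(y)+F(z)$, so

$$p(x)/c\ \ge\ \frac{F(x)}{F(x)+F(y)+F(z)}.$$

Adding the corresponding inequalities for $y$ and $z$ gives (1). ∎

## 3 Dominating template inequalities

### 3.1 Right-hand sides off the grid

Suppose that $nb\notin Z$, and let $s=h'(b)$.

**Definition 6** *We say that $b$ is* supported *if $s\ne0$ and*

$$h(v)\ge h(b)+s(v-b)\quad\text{for all $v$ with } s(v-b)\le 0.$$

In words, the descending half of the tangent at $b$ stays on or below the graph of $h$. Every interior point of a steepest cell is supported.

**Theorem 7** *Let $h$ be the template function of a non-trivial facet of $P(n,r)$, and let $nb\notin Z$.*

*(i) The function $h/h(b)$ is dominated by a piecewise linear minimal function $\phi$ for $b$ with at most three slopes.*

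*(ii) If $b$ is supported, then $\phi$ can be chosen with two slopes, and it is then extreme. This applies whenever $b$ lies in a steepest cell, and in particular to every non-trivial facet when $|n\hat b-r|<1$.*

The proof modifies the two-slope fill-in of [9], which places a copy of $\ell$ at each point of a fine grid. That fill-in lies above $h$. We bring it below $h$ by replacing the vertex of each copy with a segment of slope $s$, whose length is proportional to its height.

**Proof.** We first choose the slopes. If $b$ is not supported, let $(\lambda^-,\lambda^+)=(s^-,s^+)$. If it is supported, use $(s^-,s)$ when $s>0$ and $(s,s^+)$ when $s<0$. In all cases $s^-\le\lambda^-\le s\le\lambda^+\le s^+$, and

$$h(u)+\ell(b'-u)\ge h(b')\quad\text{for all $u\in R$ and all $b'$ in the cell of $b$.} \tag{5}$$

On a side where $\ell$ has slope $s^+$ or $s^-$, this follows from the bounds on the slopes of $h$. On a side where the slope was replaced by $s$, it follows from Definition 6 and the linearity of $h$ on the cell of $b$.

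Let $d\le 1/(2n)$ be the distance from $b$ to the grid. For $c\ge0$ define

$$\begin{aligned}K(c,z)&=c+\min_{|a|\le dc}\{sa+\ell(z-a)\}\\ &=c+\max\{sz,\ \ \lambda^+z-(\lambda^+-s)dc,\ \ \lambda^-z-(s-\lambda^-)dc\}.\end{aligned}$$

The two expressions agree because the minimum is attained at the point of $[-dc,dc]$ nearest to $z$. The first shows that $K(c,z)\ge c-|s|dc\ge c/2$. The second is a maximum of linear forms in $(c,z)$, so $K$ is jointly sub-additive. It also shows that $K$ is non-decreasing in $c$, as $(\lambda^+-\lambda^-)d\le1$.

Fix a multiple $N$ of $n$ with $N\ge1/(d\mu)$, and let

$$H(v)=\min_{u\in\frac1NZ}K\big(h(u),\,v-u\big). \tag{6}$$

If $|v-u|>2$, moving $u$ one unit towards $v$ does not increase its term. So only the terms with $|v-u|\le 2$ matter, and $H$ is piecewise linear, of period 1, with slopes in $\{\lambda^-,s,\lambda^+\}$. We verify four properties.

*(a) $H$ is sub-additive.* If $u$ and $u'$ attain the minimum for $v$ and $v'$, then

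$$\begin{aligned}H(v)+H(v')&\ge K\big(h(u)+h(u'),\,v+v'-u-u'\big)\\&\ge K\big(h(u+u'),\,v+v'-u-u'\big)\ \ge\ H(v+v').\end{aligned}$$

*(b) $H\le h$.* If $v$ lies in a cell containing a zero $u$, then $H(v)\le\ell(v-u)\le h(v)$ by (2). Otherwise $h\ge\mu$ on the cell of $v$. Let $u_1\le v\le u_2$ be consecutive points of $\frac1NZ$ in this cell. Then $|v-u_i|\le1/N\le d\,h(u_i)$, so

$$K\big(h(u_i),v-u_i\big)=h(u_i)+s(v-u_i),\qquad i=1,2.$$

Average these two numbers with the weights that express $v$ as a convex combination of $u_1$ and $u_2$. The result is $h(v)$, so one of them is at most $h(v)$.

*(c) $H(b)=h(b)$.* If $|a|\le d\,h(u)$, then $|a|\le d$, so $b-a$ lies in the cell of $b$. By (5),

$$h(u)+sa+\ell(b-a-u)\ \ge\ h(b-a)+sa\ =\ h(b).$$

Thus $H(b)\ge h(b)$, and (b) gives equality.

*(d) $H\ge\min\{\epsilon,D\}$, where $2\epsilon$ is the smallest positive value of $h$ on $\frac1NZ$.* A term of (6) with $h(u)=0$ equals $\ell(v-u)\ge D(v)$. Every other term is at least $h(u)/2\ge\epsilon$.

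Properties (b) and (d) also give $H(0)=0$. Lemma 4 now yields a piecewise linear minimal function $\phi=\psi/h(b)\le h/h(b)$, where $\psi$ has slopes in $\{\lambda^-,s,\lambda^+\}$. If $b$ is supported, this set has two elements, and $\phi$ is extreme by Lemma 3. ∎

The function $\phi$ may have many pieces, but it is cheap to evaluate. On each cell, the expression minimized in (6) is a maximum of three affine functions of $u$. Its minimum over the points of $\frac1NZ$ in that cell therefore takes a bounded number of arithmetic and rounding operations. So $\phi(v)$ costs $O(n)$ such operations, independently of $N$ and $M$.

By symmetry, both $\phi$ and $h$ have mean $1/2$ on $[0,1]$. Replacing $h/h(b)$ by $\phi$ thus multiplies the mean coefficient by $h(b)<1$, and increases no coefficient. If $b$ is rational, so are all breakpoints of $\phi$. In case (ii), $\phi$ is then the template function of a facet of $P(n',n'\hat b)$ for some $n'$.

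### 3.2 When two slopes suffice

Now let $b$ be any number with $h(b)>0$, and define the *contact set*

$$C=\{v:\ h(v)+h(b-v)=h(b)\}.$$

By symmetry, every minimal function below $h/h(b)$ equals $h/h(b)$ on $C$. A two-slope function must therefore match the slopes of $h/h(b)$ on $C$. It must also be steep enough to reach the value 1 at $b$. We show that there is no other obstruction.

**Theorem 8** *Let $h$ be a template function with $h(b)>0$. There is a two-slope minimal function $\phi\le h/h(b)$ for $b$, possibly with infinitely many pieces, if and only if there are slopes $\lambda^-<0<\lambda^+$ such that*

*(a) $h(b-z)+\ell(z)\ge h(b)$ for all $z\in R$, and*

*(b) $h'\in\{\lambda^-,\lambda^+\}$ a.e. on $C$.*

*Any such $\phi$ is extreme.*

**Proof.** Put $c=h(b)$. Suppose that $\phi$ exists, and let $\lambda^\pm$ be the slopes of $c\phi$. They have opposite signs because $\phi$ is periodic and not constant. Then $c=c\phi(b)\le c\phi(b-z)+\ell(z)$ gives (a), and $c\phi=h$ on $C$ gives (b). Extremality follows from Lemma 3.

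Conversely, assume (a) and (b). Both remain true if we replace $\lambda^+$ by $\min\{\lambda^+,s^+\}$ and $\lambda^-$ by $\max\{\lambda^-,s^-\}$. After this change, $h\ge\min\{\mu,D\}$ by (2).

*Step 1: restricting the slopes.* Let $F(v)=\min_z\{h(v-z)+\ell(z)\}$. This function is sub-additive and periodic, and (a) gives $F(b)=c$. Moreover,

$$F\le h,\qquad \min\{\mu,D\}\le F\le D. \tag{7}$$

The minimum is attained with $z=0$ or with $v-z$ on the grid. Hence $F$ is piecewise linear, and $F'\in\{\lambda^-,\lambda^+\}$ a.e. on the set where $F<h$.

Let $C_F=\{v:F(v)+F(b-v)=c\}$. We claim that $F'\in\{\lambda^-,\lambda^+\}$ a.e. on $C_F$. The sum $F(v)+F(b-v)$ is minimized on $C_F$, so $F'(v)=F'(b-v)$ a.e. there. This settles the points at which $F(v)<h(v)$ or $F(b-v)<h(b-v)$. The remaining points of $C_F$ lie in $C$ and satisfy $F=h$. At almost all of them $F'=h'$, so (b) applies.

*Step 2: choosing vertices.* Let $p$ be obtained from $F$ by Lemma 5, and let $B=\{v:F(v)\ge\mu\}$. By (7), $F=D$ outside $B$. Since $p$ is continuous, periodic and positive on the closed set $B$, we have $p\ge\epsilon$ on $B$ for some $\epsilon>0$. We construct a closed, countable, periodic set $A\subseteq B$ such that

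$$\text{every $v\in B$ has some $a\in A$ with } p(a)+\ell(v-a)\le F(v). \tag{8}$$

Remove finitely many points per period from $B$, so that what remains consists of bounded open intervals on which $F(v)$ and $F(b-v)$ are affine. Put the removed points in $A$. They satisfy (8) with $a=v$. On each remaining interval $I$, the non-negative affine function $F(v)+F(b-v)-c$ is either zero throughout or positive throughout.

In the first case, $F$ has slope $\lambda^+$ or $\lambda^-$ on $I$ by Step 1, and $p=F$ at both endpoints. Then (8) holds with $a$ equal to the left or the right endpoint, respectively.

In the second case, $p(a)<F(a)$ for each $a\in I$, so the inequality in (8) holds for all $v$ near $a$. Write $I$ as a countable union of compact intervals that accumulate only at its endpoints. By compactness, finitely many points $a$ from each of these intervals suffice. Adding these points to $A$, periodically, completes the construction.

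*Step 3: filling in.* Define

$$H(v)=\min\Big\{\sum_{i=1}^k p(a_i)+D\Big(v-\sum_{i=1}^ka_i\Big):\ k\ge0,\ a_1,\dots,a_k\in A\Big\}. \tag{9}$$

Only values $k\le(\max D)/\epsilon$ matter, and $A$ is compact modulo 1, so the minimum is attained. The function $H$ is sub-additive, periodic and Lipschitz, and $H\ge\min\{\epsilon,D\}$.

We have $H\le F$, by (8) on $B$ and by the term with $k=0$ elsewhere. We also have $H\ge p$, because $p$ is sub-additive and $p\le D$. Hence $H(0)=0$ and $H(b)=c$.

The terms in (9) form a countable family of piecewise linear functions with slopes $\lambda^\pm$. At almost every $v$, both $H$ and all these functions are differentiable. One of them touches $H$ from above at $v$, so $H'(v)\in\{\lambda^-,\lambda^+\}$. Lemma 4 applied to $H$ gives the required function. ∎

Off the grid, the criterion takes a simple form. We say that $b$ *splits* if $b=v+w$ for some $v,w$ off the grid with $h(v)+h(w)=h(b)$.

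**Corollary 9** *Let $nb\notin Z$. A two-slope extreme function, possibly with infinitely many pieces, dominates $h/h(b)$ if and only if $b$ is supported or $b$ does not split.*

**Proof.** If $b$ is supported, use Theorem 7. If $b$ does not split, then $C$ is finite modulo 1, and Theorem 8 applies with $\lambda^\pm=s^\pm$.

Suppose that $b$ splits as $v+w$. The function $h(x)+h(y)-h(x+y)$ is non-negative and affine near $(v,w)$, and vanishes at $(v,w)$. It therefore vanishes nearby, so $C$ contains an interval on which $h'=s$. If a two-slope extreme function dominates $h/h(b)$, condition (b) of Theorem 8 forces $s\in\{\lambda^-,\lambda^+\}$. Condition (a) then shows that $b$ is supported. ∎

### 3.3 Template functions of MIR based facets

For $0<\beta<1$, the MIR function $f^\beta$ has period 1 and equals $\max\{v/\beta,\ v/(\beta-1)\}$ on $[\beta-1,\beta]$. If $tr/n$ has fractional part $\beta>0$, the *$t$-scaled MIR facet* of $P(n,r)$ has coefficients $\eta_i=f^\beta(ti/n)$; see [5]. Its template function can have more than two slopes when $t$ does not divide $n$.

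**Corollary 10** *Let $h$ be the template function of any $t$-scaled MIR facet of $P(n,r)$, and let $nb\notin Z$. Then $h/h(b)$ is dominated by a two-slope extreme function, possibly with infinitely many pieces.*

**Proof.** By Corollary 9, it suffices to show that $s\in\{s^-,s^+\}$ if $b$ splits. In that case $h(x)+h(y)=h(x+y)$ on one of the triangles into which the lines $nx\in Z$, $ny\in Z$ and $n(x+y)\in Z$ cut the plane. The three cells involved all have slope $s$. Two vertices of this triangle have the form $(u,w)$ and $(u',w)$, where $|u'-u|=1/n$ and $h(u')\ge h(u)$.

If $h$ vanishes at $u$, $u'$ or $w$, then one of the three cells is steepest by (2). Otherwise all three values lie in $(0,1)$. Let $X,X',W\in(\beta-1,\beta)$ be congruent to $tu,tu',tw$ modulo 1. On this interval $f^\beta$ is strictly sub-additive on pairs of opposite sign, so $X$ and $X'$ both have the sign of $W$. Consequently

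$$h(u')-h(u)=f^\beta(X')-f^\beta(X)=f^\beta(X'-X)=h(u'-u).$$

The cell between $u$ and $u'$ is therefore steepest. ∎

We turn to the two-step MIR functions of [5]. Let $\beta=(\tau-1)\alpha+\rho<1$, where $\tau\ge2$ is an integer, $0<\rho<\alpha$ and $\tau\alpha\le1$. With $z_+=\max\{z,0\}$, the two-step MIR function can be written on $[0,1]$ as

$$g^{\beta,\alpha}(v)=\frac{S_{\alpha,\rho}(v)-v}{1-\beta},\qquad S_{\alpha,\rho}(v)=\frac1\tau\sum_{k=0}^{\tau-1}\min\Big\{1,\frac{(v-k\alpha)_+}{\rho}\Big\}. \tag{10}$$

For $\rho=\alpha$ the same formula gives $f^\beta$. If $\beta=r/n$, $\alpha=\Delta/n$ with $\Delta\in Z$, and $\tau\alpha<1$, then $g^{\beta,\alpha}$ is the template function of a facet of $P(n,r)$ [5].

Theorem 16 of [6] is the case $\tau=2$, $b<2\beta$ of the next result. Our choice of parameters extends the one made there.

**Theorem 11** *Let $h=g^{\beta,\alpha}$ with $\tau\alpha<1$, and let $(\tau-1)\alpha<b<1$ with $b\ne\beta$. If $b\ge\tau\alpha$, then $f^b$ dominates $h/h(b)$. Otherwise $g^{b,\alpha'}$ dominates $h/h(b)$ for some $\alpha'$.*

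**Proof.** *Case 1:* $b>\beta$. Here $h(b)=(1-b)/(1-\beta)$, so $h(v)/h(b)=(S_{\alpha,\rho}(v)-v)/(1-b)$. Put $\alpha'=\max\{\alpha,b/\tau\}$ and $\rho'=b-(\tau-1)\alpha'$. Then $\alpha'\ge\alpha$, $\tau\alpha'<1$ and $\rho\le\rho'\le\alpha'$, with $\rho'=\alpha'$ exactly when $b\ge\tau\alpha$. Comparing terms in (10) gives $S_{\alpha',\rho'}\le S_{\alpha,\rho}$, as required.

*Case 2:* $b<\beta$. Put $\delta=(\alpha-\rho)/(1-\tau\rho)$ and $\theta=(\tau-1)\delta$. Since $\tau\alpha<1$, we have $0<\delta<\alpha$. Hence $\theta<b$ and $\tau\delta<1$. Rearranging (10) gives $h(v)=(v-Q(v))/(\beta-\theta)$, where

$$Q(v)=\sum_{k=1}^{\tau-1}\Big(\delta-\frac{(k\alpha-v)_+}{1-\tau\rho}\Big)_++\Big(1-\theta-\frac{1-v}{1-\tau\rho}\Big)_+ .$$

As $Q(b)=\theta$, we obtain $h(v)/h(b)=(v-Q(v))/(b-\theta)$. Define

$$\rho'=\frac{b-\theta}{\tau(1-\theta)},\qquad \alpha'=\delta+\rho'(1-\tau\delta).$$

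Both expressions increase with $b$, and they equal $\rho$ and $\alpha$ at $b=\beta$. So $0<\rho'<\rho$ and $\alpha'<\alpha$. Also $\alpha'-\rho'=\delta(1-\tau\rho')>0$ and $(\tau-1)\alpha'+\rho'=b$.

Thus $g^{b,\alpha'}$ is defined and has the same $\tau$, $\delta$ and $\theta$ as $h$. It equals $(v-\tilde Q(v))/(b-\theta)$, where $\tilde Q$ is $Q$ with $\alpha',\rho'$ in place of $\alpha,\rho$. Decreasing these two parameters decreases no term of $Q$, so $\tilde Q\ge Q$. ∎

## 4 Limits of domination

We first show that three slopes can be necessary, even for an MIR based facet of a small group.

**Example 12** The coefficients $\eta_i=g^{5/9,\,1/3}(2i/9)$ are

$$\eta=\tfrac1{16}(10,11,12,4,5,6,16,8).$$

They define a facet of $P(9,7)$, because they arise from a two-step MIR facet of $P(9,5)$ by a group automorphism [8]. Let $1/9<b<2/9$. Then $h(b)=9(b+1)/16$ and $s=9/16$.

On $[4/9,6/9]$ we have $h(v)=9v/16$, so $b$ splits as $(b+1)/2+(b-1)/2$. The tangent at $b$ has the value $9/16>h(0)$ at $0$, so $b$ is not supported. By Corollary 9 and Lemma 3, no two-slope minimal function dominates $h/h(b)$. This rules out every scaled MIR, two-step MIR and multi-step MIR [11] function.

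One might still expect some extreme function, perhaps with many slopes, to dominate every template inequality off the grid. This is also false.

**Theorem 13** *There are a template function $h$ and a non-empty open interval of right-hand sides $b$, all with $h(b)>0$, such that no extreme function for $b$ lies below $h/h(b)$.*

**Proof.** Put $q=100$, $L=100q$ and $T=100L$. We work with period $T$ and do not normalize function values. Rescaling both axes returns to the earlier setting.

*Step 1: the function $h$.* Let $E=[L-1,L+1]$, $I=[10L-6,10L+6]$ and $\beta=21L$. Define

$$G(x)=\min_{i,j,k\in Z_+}\Big\{(6i+12j+5k)q+\operatorname{dist}\big(x,\ iE+jI-7kL+TZ\big)\Big\}.$$

This function is sub-additive and piecewise linear with slopes in $\{-1,0,1\}$. It satisfies $G(x)\ge\min\{5q,\operatorname{dist}(x,TZ)\}$.

Call $(6i+12j+5k)q$ the *cost* of a term. Its interval has centre $(i+10j-7k)L$ and half-width $i+6j$. A term of cost below $30q$ has its centre in $[-35L,20L]$ and half-width at most 12, so its value at $\beta$ exceeds $30q$. The term $(i,j,k)=(1,2,0)$ then gives $G(\beta)=30q$. The terms of cost below $16q$ are these:

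| centre$/L$ | 0 | 1 | 2 | 10 | −6 | −7 | −14 | −21 |
|---|---|---|---|---|---|---|---|---|
| cost$/q$ | 0 | 6 | 12 | 12 | 11 | 5 | 10 | 15 |
| half-width | 0 | 1 | 2 | 6 | 1 | 0 | 0 | 0 |

Apply Lemma 4 to $G$ with right-hand side $\beta$, slopes $\pm1$ and $\omega=1$. Then $|\gamma-15q|\le1/2$, and we obtain

$$h(x)=\max\big\{30q-G(\beta-x),\ \min\{\gamma(x),G(x)\}\big\}\ \le\ G(x).$$

The function $h$ equals $G$ where $G<\gamma$. It is determined by symmetry on the reflection of this set under $x\mapsto\beta-x$, and it equals $\gamma$ elsewhere. So $h$ has slope $\pm1$, except on $E$, $2E$, $I$, $E-7L$ and their reflections. On these four intervals it has the constant values $6q$, $12q$, $12q$ and $11q$.

*Step 2: $h$ is a template function.* Suppose that $h$ is the average of $h_1$ and $h_2$, where each $h_i/(30q)$ is valid for $\beta$. Both are sub-additive, so both are additive on every pair on which $h$ is additive. By Lemma 3, $h_1$ is Lipschitz, and $h_1'$ is a.e. constant on each of the sets $\{h'=1\}$ and $\{h'=-1\}$.

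Additivity on $E\times E$ gives $h_1'(x)=h_1'(x+z)=h_1'(z)$ for almost all $(x,z)\in E\times E$. Hence $h_1$ has a single slope on $E$ and $2E$. Additivity on $E\times\{-7L\}$ carries this slope to $E-7L$. For $x$ interior to $I$ and $z$ near $L$, we have $h(x)+h(z)=18q=h(x+z)$. Varying $z$ carries the slope to $I+L=\beta-I$. By symmetry, $h_1$ has this slope on every flat piece of $h$.

It follows that

$$h_1(x)=\kappa_1h(x)+\kappa_2x+\kappa_3F(x)\qquad(x\ge0)$$

for some constants, where $F(x)$ is the length of the flat part of $h$ in $[0,x]$. We have $F(L)=1$ and $F(2L)=4$, so $2h_1(L)=h_1(2L)$ gives $\kappa_3=0$. Periodicity gives $\kappa_2=0$, and the value at $\beta$ gives $\kappa_1=1$. Thus, after rescaling, $h$ is extreme. Its breakpoints are rational, so it is a template function by Section 1.2.

*Step 3: lower bounds.* Let $|b-20L|<1$, so that $h(b)=24q$. Let $\phi\le h$ be such that $\phi/(24q)$ is minimal for $b$. We will show that $\phi/(24q)$ is not extreme.

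By symmetry, $\phi(x)\ge24q-h(b-x)$. Using the formula for $h$ and $|\beta-b-L|<1$, we get

$$\phi(x)\ge\min\{15q,\ G(x+L)\}-6q-1. \tag{11}$$

Say that $x$ is *near* an integer $\nu$ if it is within $16q$ of $\nu L$ modulo $T$. Let $V=\{-15,-8,-7,-1,0,1,9\}$. The table and (11) give the following bounds.

- (A) If $x$ is near no element of $V$, then $\phi(x)\ge9q-1$.
- (B) If $x$ is near a non-zero $\nu\in V$, then $\phi(x)\ge(9q-1)/2$. Indeed, $2\nu\notin V$ modulo 100, so (A) applies to $2x$.
- (C) If $|x|\le16q$, then $\phi(x)\ge\min\{9q-1,\ |x|-2\}$.

In addition, $\phi=12q$ on $[b/2-5,\,b/2+5]$. This interval lies in $I$, where $\phi\le12q$, and is invariant under $x\mapsto b-x$.

*Step 4: strict sub-additivity.* Let $x+z+w=b$ with $|x-b/2|\le1$. Suppose that $z$ and $w$ are both at distance more than 4 from $TZ$. We claim that

$$\phi(z)+\phi(w)\ge12q+1. \tag{12}$$

*Case 1:* One of them, say $z$, is near 0. We may assume that $4<|z|\le16q$. Then

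$$\phi(w)\ge24q-G(x+z)\ge12q-|z|+4.$$

Also $\phi(w)\ge9q-1$ by (A), since $w$ is within $16q+2$ of $10L$. Together with (C), these bounds show that the sum is at least $\min\{18q-2,\ 12q+2\}$.

*Case 2:* Neither is near 0, and at most one is near an element of $V$. By (A) and (B), the sum is at least $\frac32(9q-1)$.

*Case 3:* Both are near non-zero elements of $V$. These elements must add up to 10 modulo 100. So we may assume that $z$ is near 1 and that $w=9L+\xi$ with $|\xi|\le16q$. By (11),

$$\phi(z)\ge6q-1,\qquad \phi(w)\ge\min\{9q-1,\ 6q+|\xi|-7\}.$$

The point $b-3w$ is within $3|\xi|+1$ of $-7L$, so

$$3\phi(w)\ge\phi(3w)\ge24q-G(b-3w)\ge19q-3|\xi|-1.$$

Eliminating $|\xi|$ gives $\phi(w)\ge(37q-22)/6=6q+13$. This completes the proof of (12).

*Step 5: a perturbation.* Let $\zeta\ne0$ be a 1-Lipschitz function of period $T$ that vanishes outside $[b/2-1,b/2+1]+TZ$ and satisfies $\zeta(b-x)=-\zeta(x)$. Then $|\zeta|\le1/2$. The functions $\phi\pm\zeta/2$ are non-negative and symmetric, and they vanish at 0. It remains to check (1), with right-hand side $24q$, for triples $x+z+w=b$ with $|x-b/2|\le1$.

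If Step 4 applies, then $\phi$ has slack at least 1, and the perturbation changes the sum by at most $3/4$.

Otherwise we may assume that $|z|\le4$. Then $\phi(x)=\phi(w)=12q$, so the slack is $\phi(z)$. The perturbation changes the sum by $|\zeta(x)-\zeta(x+z)|/2\le|z|/2$. If $z\ne0$, choose a positive integer $k$ with $4<k|z|\le8$. By (C),

$$k\phi(z)\ge\phi(kz)\ge k|z|-2\ge k|z|/2,$$

so the slack is sufficient.

Both functions $(\phi\pm\zeta/2)/(24q)$ are therefore minimal, and $\phi/(24q)$ is not extreme. Since extreme functions are minimal, the theorem follows. ∎

All but finitely many points of the interval in Theorem 13 are off the grid. Hence "minimal" cannot be replaced by "extreme" in Theorem 7(i), whatever number of slopes is allowed.

## 5 Concluding Remarks

When $nb\notin Z$, every template inequality is dominated by a minimal inequality with at most three slopes, however many slopes the template function has. If $r$ is chosen by rounding $n\hat b$, the dominating function can be taken to be a piecewise linear two-slope extreme function. The pointwise domination that Dash and Günlük found for two families of facets thus extends to all non-trivial facets once the class of dominating functions is enlarged. Section 4 shows that two-slope functions, and even extreme functions, do not suffice in general.

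Two questions are not settled here. Theorem 8 allows infinitely many pieces, and we have no corresponding criterion for piecewise linear two-slope functions. We also have not characterized the pairs $(h,b)$ for which some extreme function dominates $h/h(b)$.
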